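# A Short Proof of the Mistake Bound for Learning with a Shared Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the mistake bound of Cohen and Crammer for SHAMPO, an algorithm that learns $K$ tasks from one label per round. The proof is one chain of inequalities about a single task on a single round, followed by a telescoping sum. It keeps all constants, covers aggressive updates and non-uniform priors, and yields a slightly stronger inequality. We also correct one definition. The comparator's loss must be summed over all updates, as it is in the original proof. If it is summed only over queried mistakes, as in the printed definition, the bound is false for the aggressive algorithm.

## 1 Introduction

Labels are often the scarcest resource of a learning system. When several learners compete for one annotator, most of their mistakes go unobserved, and an analysis must pay for those mistakes with the progress made on the few labeled examples. Cohen and Crammer [3] showed that this is possible. Their algorithm, SHAMPO, runs one Perceptron per task and favors querying tasks whose predictions have small margins.

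The apparent difficulty is that the tasks are coupled. The chance of querying one task depends on all the others, through a minimal margin and a normalizing constant. The original proof carries both quantities through the expectation. It then removes them, which involves constructing an averaged constant for each task and merging $K$ separate bounds.

We show that the coupling can be discarded at the outset. Every update makes nonnegative progress once the comparator's loss is added, so only a *lower* bound on the query probability is needed. Such a bound is available in terms of the task's own margin alone. What remains is a one-round Perceptron calculation. We recall the setting and the algorithm, state the theorem, and close with related work. The complete proof is in Appendix A.1.

## 2 Problem Setting

Fix examples $(\mathbf x_{i,t},y_{i,t})\in\mathbb R^d\times\{-1,+1\}$ for tasks $i=1,\dots,K$ and rounds $t=1,\dots,n$. On round $t$ the learner computes $\hat p_{i,t}=\mathbf w_{i,t-1}^\top\mathbf x_{i,t}$ for every task and predicts its sign. It then sees the label of one task $J_t$. Let $Z_{i,t}=\mathbb 1[J_t=i]$, and let $\mathbb E_{t-1}$ denote expectation given $J_1,\dots,J_{t-1}$.

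For a threshold $\lambda\ge0$, the indicators of a mistake and of a correct prediction with small margin are

$$M_{i,t}=\mathbb 1[y_{i,t}\hat p_{i,t}\le0],\qquad A_{i,t}=\mathbb 1[0<y_{i,t}\hat p_{i,t}\le\lambda].$$

A zero margin counts as a mistake, as in the pseudo-code of [3]. For comparators $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^d$ and $\gamma>0$, the hinge loss and its expected total over the updates are

$$\ell_{\gamma,i,t}=\left(\gamma-y_{i,t}\mathbf u_i^\top\mathbf x_{i,t}\right)_+,\qquad 
\bar L_{\gamma,n}=\mathbb E\Big[\sum_{i,t}Z_{i,t}(M_{i,t}+A_{i,t})\,\ell_{\gamma,i,t}\Big].\tag{1}$$

This is the loss used in the proof in [3, Eqs. (3)–(5)]. The definition printed in Section 2 of that paper omits $A_{i,t}$. The two agree when $\lambda=0$. For every $\lambda>0$ the omission makes the theorem false, as we show in Appendix A.2.

## 3 The SHAMPO Algorithm

The algorithm has parameters $b>0$ and $\lambda\ge0$, and prior weights $a_i\ge1$. It starts from $\mathbf w_{i,0}=\mathbf 0$ and draws $J_t=i$ with conditional probability

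$$q_{i,t}=\frac{a_i}{D_t\,(b+|\hat p_{i,t}|-m_t)},\qquad 
D_t=\sum_{j=1}^K\frac{a_j}{b+|\hat p_{j,t}|-m_t},\qquad m_t=\min_j|\hat p_{j,t}|.$$

The queried task is updated if its signed margin is at most $\lambda$:

$$\mathbf w_{i,t}=\mathbf w_{i,t-1}+Z_{i,t}(M_{i,t}+A_{i,t})\,y_{i,t}\mathbf x_{i,t}.$$

The limiting case $b=0$ is also allowed in [3], but the bound divides by $b$ and asserts nothing there.

## 4 Analysis

The following is Theorem 1 of [3], with an explicit value for the constant $\delta$.

**Theorem 1** *Run SHAMPO with $b>0$, $0\le\lambda\le b/2$ and $a_i\ge1$ on any $K$ sequences of $n\ge1$ examples, and let $X=\max_{i,t}\|\mathbf x_{i,t}\|$. For every $\gamma>0$ and all $\mathbf u_i\in\mathbb R^d$, with $U^2=\sum_i\|\mathbf u_i\|^2$, there is $0<\delta\le\sum_ia_i$ such that*

$$\mathbb E\Big[\sum_{i,t}M_{i,t}\Big]\le\frac\delta\gamma\left[\Big(1+\frac{X^2}{2b}\Big)\bar L_{\gamma,n}+\frac{(2b+X^2)^2U^2}{8\gamma b}\right]+\Big(\frac{2\lambda}b-1\Big)\mathbb E\Big[\sum_{i,t}a_iA_{i,t}\Big].\tag{2}$$

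*One may take $\delta=\sum_ia_i$.*

The proof, in Appendix A.1, uses no outside results. We make three remarks.

First, the large bracket in (2) is nonnegative, so the bound holds for some admissible $\delta$ exactly when it holds for $\delta=\sum_ia_i$. Fixing this value loses nothing from the statement. The proof in [3] also produces a data-dependent value, and Appendix A.3 recovers one that is at least as good.

Second, we prove somewhat more than (2). In Eq. (5) below, mistakes on task $i$ are counted with weight $a_i$, and the coefficient $1-2\lambda/b$ is improved to $(b-\lambda)/(b+\lambda)$. At $\lambda=b/2$, the value preferred in the experiments of [3], this raises the coefficient from $0$ to $1/3$. The argument is valid for all $0\le\lambda\le b$.

Third, the query rule enters only through the lower bound (3) below. The theorem therefore holds for any rule that satisfies this bound, however it couples the tasks.

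## 5 Related Work and Conclusion

Measuring progress by the squared distance to a comparator is classical, going back to the relaxation method for linear inequalities [6]. Mohri and Rostamizadeh [5] survey Perceptron mistake bounds and give short proofs for the case where all labels are seen. In the same setting, Orabona et al. [7] obtain bounds in which aggressive updates can contribute a negative term. Lu et al. [4] combine selective querying with passive-aggressive updates for a single task.

The closest argument, apart from [3], is that of Cesa-Bianchi et al. [1] (see also [2]). They analyze one non-aggressive Perceptron that queries with probability $b/(b+|\hat p|)$. Two ideas that we use are theirs: scaling the comparator to margin $b+X^2/2$, and cancelling the progress of an update against the denominator of the query probability. The estimate $D_t\le\sum_ja_j/b$ is from [3, Eq. (7)], where it is used near the end to bound the averaged constants.

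The only earlier proof of Theorem 1 that we know is the one in [3]. Ours rests on the same ingredients, but bounds the query probability before taking any expectation. This removes four steps of that proof:

- inserting the minimal margin into the Perceptron inequality to match the sampling rule;
- computing the expected progress exactly, as a sum with random weights $1/D_t$;
- constructing and bounding a constant $\delta_i$ for each task to remove those weights;
- merging $K$ inequalities with different constants.

In addition, the coefficient of an aggressive update becomes a monotone function of one margin, where it previously involved two.

To conclude, the bound for a shared annotator, including priors and aggressive updates, follows from a single-task, single-round inequality. The tasks meet only in the final sum.

## A Supplementary Material

### A.1 Proof of Thm. 1

**Proof:** Let $\delta=\sum_ia_i$. Multiplying $\gamma$ and all $\mathbf u_i$ by the same positive number changes neither side of (2), so assume $\gamma=b+X^2/2$. The first term on the right of (2) is then $\frac\delta b\left(\bar L_{\gamma,n}+U^2/2\right)$.

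Let $\Phi_{i,t}=\frac12\|\mathbf w_{i,t}-\mathbf u_i\|^2$. Fix a task $i$ and a round $t$, drop these indices where possible, and write $r=y\hat p$. The quantities $r,M,A,q,\ell$ are fixed given $J_1,\dots,J_{t-1}$. Since $m_t\ge0$, and the $j$th term of $D_t$ is at most $a_j/b$,

$$q\ \ge\ \frac{a_i}{\delta}\cdot\frac{b}{b+|r|}.\tag{3}$$

The task is updated with conditional probability $q(M+A)$, and otherwise $\Phi$ is unchanged. On an update, expanding the square gives

$$\Phi_{i,t-1}-\Phi_{i,t}=y\mathbf u_i^\top\mathbf x-r-\tfrac12\|\mathbf x\|^2\ \ge\ (\gamma-\ell)-r-\tfrac12X^2=b-r-\ell .$$

Therefore

$$\begin{aligned}
\mathbb E_{t-1}\big[\Phi_{i,t-1}-\Phi_{i,t}+Z(M+A)\ell\big]
&\ \ge\ q\,(M+A)(b-r)\\
&\ \ge\ \frac{a_ib}{\delta}\,(M+A)\,\frac{b-r}{b+|r|}\\
&\ \ge\ \frac{a_ib}{\delta}\Big(M+\frac{b-\lambda}{b+\lambda}A\Big).
\end{aligned}\tag{4}$$

The second step uses (3), together with $r\le\lambda\le b$ whenever $M+A=1$. The third holds because $(b-r)/(b+|r|)$ equals $1$ for $r\le0$ and is decreasing for $r\ge0$.

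Take expectations and sum over $i$ and $t$. The potentials telescope, with $\sum_i\Phi_{i,0}=U^2/2$ and $\Phi_{i,n}\ge0$, so

$$\mathbb E\Big[\sum_{i,t}a_i\Big(M_{i,t}+\frac{b-\lambda}{b+\lambda}A_{i,t}\Big)\Big]\ \le\ \frac\delta b\Big(\bar L_{\gamma,n}+\frac{U^2}2\Big).\tag{5}$$

Since $a_i\ge1$ and $\frac{b-\lambda}{b+\lambda}\ge1-\frac{2\lambda}b$, this implies (2). ∎

### A.2 The Loss Must Include Aggressive Updates

**Proposition 2** *For every $b>0$ and $0<\lambda\le b/2$, Theorem 1 fails if $A_{i,t}$ is omitted from (1).*

**Proof:** Take $K=d=1$ and $a_1=1$, so that every label is queried. Let every input be $x=\sqrt\lambda$. The labels are $+1$, followed by $N$ copies of the pair $(+1,-1)$.

Round 1 has margin zero and sets $w=x$. In each pair, the first example has signed margin $\lambda$ and causes an aggressive update to $w=2x$. The second has signed margin $-2\lambda$, so it is a mistake and restores $w=x$. There are $N+1$ mistakes in all.

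Take $\gamma=1$ and $u=-1/x$. The hinge loss is $2$ on positive labels and $0$ on negative labels, so its total over the mistakes is $2$. Since $\delta\le1$ and the last term of (2) is nonpositive, the modified bound would give

$$N+1\ \le\ 2+\frac\lambda b+\frac{(2b+\lambda)^2}{8b\lambda},$$

which is false for large $N$. ∎

### A.3 A Data-Dependent Value of $\delta$

This refinement is not needed for Theorem 1. Let $G_{i,t}=M_{i,t}+(1-2\lambda/b)\,a_iA_{i,t}\ge0$. If we leave $D_t$ unestimated, then (3) and (4) hold with $1/D_t$ in place of $b/\delta$, and $D_t$ is fixed given the past. Under the same normalization of $\gamma$, summing gives

$$\mathbb E\Big[\sum_{i,t}G_{i,t}/D_t\Big]\le\bar L_{\gamma,n}+U^2/2 .$$

Hence (2) also holds with $\delta$ replaced by

$$\delta_*=\frac{b\;\mathbb E\big[\sum_{i,t}G_{i,t}\big]}{\mathbb E\big[\sum_{i,t}G_{i,t}/D_t\big]}.$$

Both expectations are positive because $G_{i,1}=1$, and $\delta_*\le\sum_ia_i$ because $bD_t\le\sum_ia_i$. The constant $\delta_i$ of [3, Eq. (6)] is the same ratio restricted to task $i$. A ratio of sums of positive terms is at most the largest of the individual ratios, so $\delta_*\le\max_i\delta_i$, which is the value used in [3].
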